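# Beyond One Convex Fit: Extrapolated Regularization Paths Reach the Bayes-AMP Risk on Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional regression, convex penalties are in general less accurate than Bayes-optimal approximate message passing (Bayes-AMP). We show that linear combinations of convex estimators close this gap. The setting is a generalized linear model with i.i.d. Gaussian design, proportionally many samples and features, and a response correlated with the linear predictor. For any signal distribution with finite moments, finitely many independently solved convex problems, all close to ridge regression, can be extrapolated to within any prescribed distance of the Bayes-AMP risk. Learning the weights on held-out data achieves this risk without knowledge of the signal distribution. In noisy least squares, no fixed combination of strongly convex separable fits does better, and averaging fails whenever a log-concavity condition is violated.

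## 1 Introduction

Penalized generalized linear models are mostly fitted with convex penalties such as the Lasso or the elastic net. Their solutions are easy to compute, but biased. Non-convex penalties reduce the bias. Bertrand et al. (2022) made them available at scale in `skglm`, a solver for user-defined datafits and separable penalties, built on coordinate descent, working sets and Anderson extrapolation. In their simulations, non-convex regularization paths are much more accurate than the Lasso path. Their guarantees concern convergence to a critical point, and leave open how accurate such a solver can be made.

On Gaussian designs this question has a natural target: the risk $R_{\rm AMP}$ of Bayes-AMP (Rangan, 2011). Under regularity conditions, no first-order method with a bounded number of iterations does better (Celentano et al., 2020). It equals the Bayes risk outside the so-called hard phase (Barbier et al., 2019). In the noisy linear model, it is conjectured to be optimal among polynomial-time methods.

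Convex penalties miss this target. Celentano and Montanari (2022) proved a lower bound for least squares with any permutation-invariant convex penalty satisfying a width condition, and this bound generally exceeds $R_{\rm AMP}$. The fixed-point equations of Bayes-AMP are the optimality conditions of a penalized problem (Gribonval, 2011; Advani and Ganguli, 2016). That problem is usually non-convex, however, and a descent method need not find the relevant critical point.

We show that the target can be reached **by solving convex problems only**. The idea is to extrapolate along a regularization path, where Anderson acceleration extrapolates along iterates. Our results hold for i.i.d. Gaussian designs in the proportional regime (Assumption 1).

- For every signal law and every channel covered by that assumption:
  - (a) a linear combination of finitely many convex estimators has asymptotic risk at most $R_{\rm AMP}+\varepsilon$ (Theorem 4);
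  - (b) stacking one universal dictionary of convex problems achieves $R_{\rm AMP}$, without knowing the signal law or the channel (Theorem 7).
- For least squares with Gaussian noise and strongly convex separable penalties:
  - (c) polylogarithmically many fits in $1/\varepsilon$ suffice, if the signal law is bounded and the Bayes-AMP fixed point is non-degenerate (Theorem 5);
  - (d) no fixed combination beats $R_{\rm AMP}$. When log-concavity fails, averages stay bounded away from it, and for bounded signals the weights must grow faster than any power of $1/\varepsilon$ (Theorem 8).

## 2 Framework and proposed algorithm

### 2.1 Problem setting

We study the estimators

$$
\hat\beta(\ell,g)=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \sum_{i=1}^n \ell\big(y_i,(X\beta)_i\big)+\sum_{j=1}^p g(\beta_j). \tag{1}
$$

Throughout, $Z$ and $Z'$ are standard Gaussian variables, independent of everything else. Limits of random quantities are in probability as $p\to\infty$.

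**Assumption 1 (Data).**

1. $n/p\to\delta\in(0,\infty)$, and $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/p)$ entries.
2. The signal $\beta^\star$ is deterministic, with $\|\beta^\star\|^2=p$. Its empirical law converges, weakly and with all moments, to the law of a non-constant variable $B$ with finite moments.
3. Given $X$, the $y_i$ are drawn independently from a fixed channel $\mathbb P(\,\cdot\mid (X\beta^\star)_i)$. A generic pair $(G,Y)=((X\beta^\star)_i,y_i)$ has finite moments and satisfies $\mathbb E[GY]=1$.

Up to rescaling $y$, the last condition means $\mathbb E[GY]\ne0$. It covers linear, logistic, probit and Poisson regression, and excludes phase retrieval. The *linear model* is the case $Y=G+\sigma Z'$ with $\sigma\ge0$. The *asymptotic risk* of an estimator $\hat\beta$ is $\lim\|\hat\beta-\beta^\star\|^2/p$.

**Definition 2 (Regular convex problem).** The pair $(\ell,g)$ is a regular convex problem if $\ell(y,\cdot)$ is convex, $g$ is strongly convex, and each of $\partial_z\ell(y,z)$ and $g'$ is a linear function plus a bounded Lipschitz function. It is a *least squares problem* if $\ell(y,z)=(y-z)^2/2$.

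With high probability such a problem has bounded condition number. Gradient descent or randomized coordinate descent then solves it to any fixed relative accuracy in $\mathcal O(1)$ epochs.

**Definition 3 (Bayes-AMP risk).** Let $\operatorname{mmse}(v)=\mathbb E\,(B-\mathbb E[B\mid B+\sqrt vZ])^2$, and set

$$
U(v)=\frac{\operatorname{mmse}(v)}{1-\operatorname{mmse}(v)},\qquad
\frac1{V(u)}=\delta\,\mathbb E\Big[\mathbb E\big[G-Z/\sqrt u\ \big|\ G+\sqrt uZ,\,Y\big]^2\Big],
$$

with $1/V(\infty)=\delta\,\mathbb E[\mathbb E[G\mid Y]^2]$. The state evolution of Bayes-AMP is

$$
u^0=\infty,\qquad v^k=V(u^k),\qquad u^{k+1}=U(v^k).
$$

These sequences are positive and non-increasing, with limits $u_*$ and $v_*$. We define $R_{\rm AMP}=u_*/(1+u_*)=\lim_k\operatorname{mmse}(v^k)$.

In the linear model, $v_*$ is the largest solution of $\delta v=\sigma^2+\operatorname{mmse}(v)$.

### 2.2 Proposed algorithm

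> **Algorithm 1 (path extrapolation).**
> **Input:** convex problems $(\ell_i,g_i)_{i\le M}$ and weights $c\in\mathbb R^M$.
> 1. Compute each $\hat\beta_i=\hat\beta(\ell_i,g_i)$ on the same data $(X,y)$.
> 2. Return $\sum_i c_i\hat\beta_i$.

No problem uses the solution of another, so all of them can be solved in parallel.

**Theorem 4 (Extrapolation reaches the Bayes-AMP risk).** Suppose Assumption 1 holds and let $\varepsilon>0$. There exist a path $(\ell_t,g_t)_{0\le t\le t_0}$ of regular convex problems, with $t_0>0$, and constants $C>0$, $\zeta\in(0,1)$ with the following property. For any distinct $t_1,\dots,t_M\in[0,t_0]$, there are deterministic weights such that

$$
\lim_{p\to\infty}\frac1p\Big\|\sum_{i=1}^Mc_i\,\hat\beta(\ell_{t_i},g_{t_i})-\beta^\star\Big\|^2\le R_{\rm AMP}+\varepsilon+C\zeta^M .
$$

The path and the constants depend only on $\varepsilon$, $\delta$ and the laws of $B$ and $(G,Y)$. Moreover:

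1. The problem at $t=0$ is a ridge regression on an affine function of $y$. The functions $\partial_z^2\ell_t$ and $g_t''$ converge uniformly to constants as $t\to0$.
2. In the linear model, the whole path can be made of least squares problems.

The nodes can be arbitrarily close to $0$, so arbitrarily small perturbations of ridge regression suffice. The case $\sigma=0$ is included: when $R_{\rm AMP}=0$, the risk can be made arbitrarily small.

The constants in Theorem 4 depend on $\varepsilon$. The next result controls this dependence.

**Theorem 5 (Number of fits).** Suppose that:

1. Assumption 1 holds, in the linear model with $\sigma>0$;
2. $B$ is bounded and $\operatorname{mmse}'(v_*)<\delta$.

Then there is $C$ such that, for all small $\varepsilon$, Algorithm 1 achieves asymptotic risk at most $R_{\rm AMP}+\varepsilon$ with least squares problems and

$$
M\le \log^C(1/\varepsilon),\qquad \sum_i|c_i|\le\exp\big(\log^C(1/\varepsilon)\big).
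$$

Since $v_*$ is the largest fixed point, $\operatorname{mmse}'(v_*)\le\delta$ always holds. The hypothesis only excludes a tangency.

Neither the path nor the weights have to be known. Define the distance between two problems as

$$
\sup_{y,z}\frac{|\partial_z\ell-\partial_z\tilde\ell|(y,z)}{1+|y|+|z|}+\sup_x\frac{|g'-\tilde g'|(x)}{1+|x|}.
$$

**Definition 6 (Dense dictionary).** A sequence of regular convex problems is a dense dictionary if every regular convex problem is a limit of members whose penalties share a strong convexity constant.

Dense dictionaries exist, because the set of problems is separable for this distance.

> **Algorithm 2 (stacking).**
> **Input:** a dictionary and integers $M$, $n'$.
> 1. Hold out $n'$ samples $(X',y')$.
> 2. Solve the first $M$ problems on the remaining samples, obtaining $\hat\beta_1,\dots,\hat\beta_M$.
> 3. Return $\sum_i\hat c_i\hat\beta_i$, where $\hat c$ minimizes $\|y'-X'\sum_ic_i\hat\beta_i\|^2$ over $\mathbb R^M$.

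**Theorem 7 (Adaptivity).** Fix a dense dictionary, and let $M\to\infty$ with $M=o(n')$ and $n'=o(n)$. For every model satisfying Assumption 1 and every $\varepsilon>0$, the output $\hat\beta$ of Algorithm 2 satisfies

$$
\mathbb P\big(\|\hat\beta-\beta^\star\|^2/p\le R_{\rm AMP}+\varepsilon\big)\to1 .
$$

In the linear model, it suffices that the dictionary be dense among least squares problems.

It matters that the weights in Algorithm 2 are unconstrained.

**Theorem 8 (Limits of combinations).** Suppose Assumption 1 holds, in the linear model with $\sigma>0$. Run Algorithm 1 with the squared loss, any fixed strongly convex penalties $g_i:\mathbb R\to\mathbb R$ (possibly non-smooth), and any fixed weights. Then the asymptotic risk $R$ exists, and:

1. $R\ge R_{\rm AMP}$.
2. If the density of $B+\sqrt{v_*}Z$ is not log-concave, then $\sum_i|c_i|\le1$ implies $R\ge R_{\rm AMP}+D$.
3. If in addition $B$ is bounded, then $R\le R_{\rm AMP}+\varepsilon$ with $0<\varepsilon<\varepsilon_0$ implies $\sum_i|c_i|\ge\exp(c\log^2(1/\varepsilon))$.

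The constants $D,c,\varepsilon_0>0$ depend only on $\delta$, $\sigma$ and the law of $B$.

In noisy least squares, the infimum of the risk over these combinations is therefore exactly $R_{\rm AMP}$. When Theorem 5 and Theorem 8(3) both apply, quasi-polynomial weights are necessary and sufficient.

### 2.3 Analysis along stable states

We describe an estimator through the scalar functions of its message passing equations. This description remains meaningful where no convex problem exists.

**Definition 9 (Configurations and states).** Take $u,v>0$ and Lipschitz functions $\eta(x)$ and $\psi(x,y)$. Inside expectations, $\eta$ is evaluated at $B+\sqrt vZ$ and $\psi$ at $(mG+\sqrt uZ,Y)$, where $m=\mathbb E[B\eta]$. Primes denote derivatives in $x$. The tuple $(u,v,\eta,\psi)$ is a *configuration* if $\delta\,\mathbb E[G\psi-m\psi']=1$. A configuration is

- a *state* if $\mathbb E\eta^2-m^2=u$ and $\delta\,\mathbb E\psi^2=v$;
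- *improving* if $\mathbb E\eta^2-m^2<u$ and $\delta\,\mathbb E\psi^2<v$;
- *stable* if $A:=\delta\,\mathbb E[\eta'^2]\,\mathbb E[\psi'^2]<1$.

Put $a=\mathbb E\eta'$ and $b=-\delta\,\mathbb E\psi'$. A state *generates* $(\ell,g)$ if, for all $x,y$,

$$
\partial_z\ell\big(y,\,x+a\psi(x,y)\big)=-\psi(x,y),\qquad x-b\eta(x)\in\partial g(\eta(x)). \tag{2}
$$

Stability is the de Almeida–Thouless, or replicon, condition (Bolthausen, 2014; Vilucchio et al., 2025).

For two states, consider the equations

$$
\begin{aligned}
w&=\mathbb E[\eta_1(B+H_1)\,\eta_2(B+H_2)]-m_1m_2,\\
q&=\delta\,\mathbb E[\psi_1(m_1G+E_1,Y)\,\psi_2(m_2G+E_2,Y)].
\end{aligned}\tag{3}
$$

Here $(H_1,H_2)$ is centered Gaussian with variances $v_1,v_2$ and covariance $q$, and $(E_1,E_2)$ is centered Gaussian with variances $u_1,u_2$ and covariance $w$. Both pairs are independent of $(B,G,Y)$.

**Proposition 10 (Joint asymptotics).** Under Assumption 1, (3) has a unique solution for any two stable states. Set

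$$
K=\mathbb E[(\eta_1(B+H_1)-B)(\eta_2(B+H_2)-B)].
$$

Suppose that the two states generate problems in which $\ell(y,\cdot)$ is convex, $\partial_z\ell$ is Lipschitz and $g$ is strongly convex. Then the solutions satisfy

$$
\langle\hat\beta_1-\beta^\star,\hat\beta_2-\beta^\star\rangle/p\to K,\qquad \langle\hat\beta_i,\beta^\star\rangle/p\to m_i .
$$

The main step is to show that stable states connect ridge regression to the Bayes-AMP risk. Let $\mathcal T$ be the space of functions, of $x$ or of $(x,y)$, that are a linear function plus a real trigonometric polynomial with arbitrary frequencies.

**Proposition 11 (A stable analytic path).** Under Assumption 1, for every $\bar u>u_*$ there is a path $(u_t,v_t,\eta_t,\psi_t)_{t\in[0,1]}$ of stable states with $m_t=1$ such that:

1. the path is real-analytic, and $\eta_t,\psi_t$ stay in finite-dimensional subspaces of $\mathcal T$;
2. $\eta_0(x)=x$ and $\psi_0(x,y)=(y-\rho_0x)/\delta+\text{const}$, with $0<\rho_0<\min(1,\delta)$;
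3. $u_1\le\bar u$.

In the linear model one can take $\psi_t=(y-\rho_tx)/\delta$ with $\rho_t>0$.

Along this path, the kernel $K(t,t')$ is analytic. Its value at $(1,1)$ can thus be extrapolated from its values near $(0,0)$, which are inner products between errors of convex estimators. The states far from $t=0$ are used only in the analysis. All proofs are in Appendix A.

**Related work.** The proof of Proposition 10 follows the message passing method of Bayati and Montanari (2012) and Donoho and Montanari (2016). Overlap equations such as (3) appear in work on ensembles of convex estimators (Loureiro et al., 2022; Koriyama et al., 2024), and we do not claim them as new. Bach (2021) applied Richardson extrapolation to the regularization parameter in order to reduce bias. Analytic continuation from an easy regime is the principle of Barvinok's (2016) method for partition functions. The new ingredients here are Proposition 11 and the continuation of the overlap kernel beyond the convex problems.

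### 2.4 Comparison with existing work

The barrier of Celentano and Montanari (2022) applies to a single convex fit. Theorem 4 shows that it disappears under linear combinations, and Theorem 8 shows that a gap remains under averaging. Stacking is due to Wolpert (1992), and Breiman (1996) recommended non-negative weights. Algorithm 2 is the unconstrained version, and our contribution is its analysis.

For non-convex penalties, Zhao et al. (2018) analyze pathwise coordinate descent under sparse eigenvalue conditions, with error bounds up to constants. Vilucchio et al. (2025) characterize global minima of non-convex problems under a replicon condition. Sakata and Obuchi (2019) vary the parameters of SCAD and MCP along message passing iterations, and report a recovery threshold slightly worse than that of Bayes-AMP. Adaptive message passing can learn parametric priors and channels (Kamilov et al., 2014). We are not aware of an earlier result reaching $R_{\rm AMP}$ for general signal laws from independently solved convex problems of the form (1).

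**Conclusion and limitations.** Under Assumption 1, a solver for convex problems with customizable datafits and separable penalties is asymptotically enough to match Bayes-AMP. The analysis is restricted to i.i.d. Gaussian designs. The output need not be sparse. Large weights amplify finite-sample and numerical errors, and we have run no experiments, so we make no claim at practical sample sizes. The optimal exponent in Theorem 5 and the case of correlated designs remain open.

## References

- M. Advani, S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *NeurIPS*, 2016.
- F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
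- M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.
- P. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint, 2023.
- Q. Bertrand, Q. Klopfenstein, P.-A. Bannier, G. Gidel, M. Massias. Beyond L1: faster and better sparse models with skglm. *NeurIPS*, 2022.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- L. Breiman. Stacked regressions. *Machine Learning*, 1996.
- M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*, 2016.
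- C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Inf. Inference*, 2023.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.
- A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2013.
- U. Kamilov, S. Rangan, A. Fletcher, M. Unser. Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Trans. Inf. Theory*, 2014.
- T. Koriyama, P. Patil, J.-H. Du, K. Tan, P. Bellec. Precise asymptotics of bagging regularized M-estimators. Preprint, 2024.
- B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners: exact asymptotics for convex losses in high-dimension. *ICML*, 2022.
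- S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.
- A. Sakata, T. Obuchi. Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control. arXiv:1902.07436, 2019.
- M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.
- D. Wolpert. Stacked generalization. *Neural Networks*, 1992.
- T. Zhao, H. Liu, T. Zhang. Pathwise coordinate optimization for sparse learning: algorithm and theory. *Ann. Statist.*, 2018.

## A Proofs

### A.1 Joint asymptotics (Proposition 10)

**Uniqueness.** Write (3) as $w=\mathcal P(q)$ and $q=\mathcal Q(w)$. Since $\mathcal P(q)=\mathbb E[(\eta_1-m_1B)(\eta_2-m_2B)]$, Cauchy–Schwarz shows that $\mathcal Q\circ\mathcal P$ maps $[-\sqrt{v_1v_2},\sqrt{v_1v_2}]$ into itself. Gaussian interpolation gives $\mathcal P'=\mathbb E[\eta_1'\eta_2']$ and $\mathcal Q'=\delta\,\mathbb E[\psi_1'\psi_2']$. Hence

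$$
|(\mathcal Q\circ\mathcal P)'|\le\sqrt{A_1A_2}<1, \tag{4}
$$

and there is a unique fixed point. When the two states coincide, it is $q=v$.

**Message passing.** Let $z^\star=X\beta^\star$ and $\Pi=I-\beta^\star\beta^{\star\top}/p$. We can write

$$
X=z^\star\beta^{\star\top}/p+\tilde X\Pi,
$$

where $\tilde X$ has the law of $X$ and is independent of $(z^\star,y)$. For each state, start from an independent $h^0\sim\mathcal N(0,vI_p)$ and $r^{-1}=0$, and iterate

$$
\begin{aligned}
d^k&=\eta(\beta^\star+h^k)-m\beta^\star,& e^k&=\tilde Xd^k-a\,r^{k-1},\\
r^k&=\psi(mz^\star+e^k,y),& h^{k+1}&=\tilde X^\top r^k+b\,d^k .
\end{aligned}
$$

We use the state evolution theorem for matrix-valued message passing with Lipschitz nonlinearities and side information independent of $\tilde X$ (Javanmard and Montanari, 2013; Gerbelot and Berthier, 2023). It states the following, for finitely many recursions $i$ and times $k$.

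- The joint empirical laws of $(\beta^\star,(h_i^k))$ and of $(z^\star,y,(e_i^k))$ converge in $W_2$, to those of $(B,(H_i^k))$ and $(G,Y,(E_i^k))$.
- The families $H$ and $E$ are centered Gaussian, independent of $B$ and of $(G,Y)$ respectively.
- If $D_i^k$ and $R_i^k$ denote the corresponding limits of $d_i^k$ and $r_i^k$, then

$$
\mathbb E[E_i^kE_j^l]=\mathbb E[D_i^kD_j^l],\qquad \mathbb E[H_i^{k+1}H_j^{l+1}]=\delta\,\mathbb E[R_i^kR_j^l].
$$

By the state equations, the variances equal $u_i$ and $v_i$ at all times. The covariances $\mathbb E[H_1^kH_2^k]$ follow the contraction $\mathcal Q\circ\mathcal P$, so they tend to $q$. For a single state, $\mathbb E[H^{k+1}H^k]\to v$ for the same reason. Consequently

$$
\delta\,\mathbb E(R^k-R^{k-1})^2=\mathbb E(H^{k+1}-H^k)^2\to0\qquad(k\to\infty). \tag{5}
$$

**Optimality.** Let $\beta^k=\eta(\beta^\star+h^k)$. Both $\langle\beta^\star,d^k\rangle/p$ and $\langle\beta^\star,h^{k+1}\rangle/p$ tend to $0$, while $\langle z^\star,r^k\rangle/p\to\delta\,\mathbb E[G\psi]=1-mb$. Up to vectors of norm $o(\sqrt p)$, this gives

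$$
X\beta^k=mz^\star+e^k+a\,r^{k-1},\qquad X^\top r^k=\beta^\star+h^{k+1}-b\beta^k .
$$

By (2), $\beta^\star+h^k-b\beta^k$ is a subgradient of the penalty at $\beta^k$, and $\partial_z\ell(y,mz^\star+e^k+ar^k)=-r^k$. Since $\|X\|=\mathcal O(1)$, the objective has a subgradient at $\beta^k$ of norm at most

$$
\|h^{k+1}-h^k\|+C\|r^k-r^{k-1}\|+o(\sqrt p).
$$

Strong convexity and (5) show that $\|\beta^k-\hat\beta\|^2/p$ vanishes as $p\to\infty$ and then $k\to\infty$. The two limits now follow from state evolution. ∎

### A.2 The stable path (Proposition 11)

In this section all configurations have $m=1$ and all functions belong to $\mathcal T$. We call $v$ the noise level of $\eta$, and $u$ the noise level of $\psi$. Let

$$
P_s\phi(x,y)=\mathbb E\,\phi(x+\sqrt sZ',y).
$$

This operator fixes linear functions and multiplies each Fourier mode by a scalar. Any finite subset of $\mathcal T$ therefore lies in a finite-dimensional subspace invariant under all $P_s$.

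**Lemma 12 (Smoothing).** Replace $\phi\in\{\eta,\psi\}$ by $\bar\phi=P_s\phi$ and lower its noise level by $s$. The normalizations $\mathbb E[B\eta]=1$ and $\delta\,\mathbb E[G\psi-\psi']=1$ are preserved, and

$$
\mathbb E\bar\phi'^2\le\mathbb E\phi'^2,\qquad \mathbb E\bar\phi^2+s\,\mathbb E\bar\phi'^2\le\mathbb E\phi^2 .
$$

*Proof.* The normalizations follow from the tower property, and the first inequality is Jensen's. The coefficients of $\phi(x+\sqrt sZ',y)$ on the orthonormal pair $(1,Z')$ are $\bar\phi(x,y)$ and $\sqrt s\,\bar\phi'(x,y)$. Bessel's inequality gives the second bound. ∎

Trigonometric polynomials are dense in $L^2$ of any probability measure on $\mathbb R^d$, and $\mathbb E\psi'=\mathbb E[Z\psi]/\sqrt u$. Cauchy–Schwarz thus yields

$$
\begin{aligned}
U(v)&=\inf\{\mathbb E\eta^2-1:\ \eta\in\mathcal T,\ \mathbb E[B\eta]=1\},\\
V(u)&=\inf\{\delta\,\mathbb E\psi^2:\ \psi\in\mathcal T,\ \delta\,\mathbb E[G\psi-\psi']=1\}.
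\end{aligned}\tag{6}
$$

Both functions are non-decreasing, by Lemma 12. They are upper semicontinuous, since a fixed function can be renormalized at nearby noise levels. Also $V(u)\le V(\infty)$, by conditioning on $Y$ alone. In the linear model, the second infimum is attained at $\psi=(y-x/(1+u))/\delta$.

**Step 1: an improving path.** Take $\eta(x)=x$ and $\psi=(y-\rho x)/\delta$, with $0<\rho<\min(1,\delta)$ small. Then $A=\rho^2/\delta<1$, and the state equations read

$$
u=v,\qquad \delta v=\mathbb EY^2-2\rho+\rho^2(1+u).
$$

For small $\rho$, their solution has $\delta v$ slightly below $\mathbb EY^2$. Increase $v$ slightly, then take $u$ slightly above $v$. We obtain a stable and improving initial configuration with $\delta v<\mathbb EY^2$.

From any improving configuration, we can lower $v$ to any $\tilde v\in(V(u),v)$ through improving configurations:

1. Move $\psi$ along a segment to a normalized $\tilde\psi$ with $\delta\,\mathbb E\tilde\psi^2<\tilde v$. Such a function exists by (6), and the segment is improving by convexity.
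2. Lower $v$ continuously to $\tilde v$, smoothing $\eta$ as in Lemma 12.

Symmetrically, we can lower $u$ to any value in $(U(v),u)$.

Alternate these two moves. By monotonicity, upper semicontinuity and induction on $k$, we can reach $v\le v^k+\epsilon$ and $u\le u^{k+1}+\epsilon$ for every $k$ and every $\epsilon>0$. Finitely many moves therefore reach $u\le\bar u$.

Stop at the first such time, and write the resulting path as $(u_\tau,v_\tau,\eta_\tau,\psi_\tau)_{\tau\in[0,1]}$. If the initial configuration already has $u\le\bar u$, use the constant path and skip Step 2.

**Step 2: an improving and stable path.** For $(\tau,s)\in[0,1]^2$, define successively

$$
\begin{aligned}
u&=u_\tau-s(u_\tau-\bar u),&\psi&=P_{u_\tau-u}\psi_\tau,\\
v&=v_\tau-(u_\tau-u)\,\delta\,\mathbb E\psi'^2,&\eta&=P_{v_\tau-v}\eta_\tau .
\end{aligned}
$$

Lemma 12 gives $\delta\,\mathbb E\psi^2<v$, and in particular $v>0$. A second application gives

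$$
\mathbb E\eta^2-1<u_\tau-(v_\tau-v)\,\mathbb E\eta'^2=u_\tau-(u_\tau-u)A .
$$

If $A\ge1$, the right-hand side is at most $u$. Thus **every configuration in the square is stable or improving**.

Both properties are open. The side $\tau=0$ is stable by Lemma 12, and the side $s=0$ is improving. On the other two sides, $u=\bar u$.

We now use the usual path-following argument from Sperner's lemma. Triangulate the square finely. Label each vertex "stable" or "improving", in such a way that its property holds on all adjacent triangles. By compactness, we can use "stable" on the whole side $\tau=0$ and "improving" on the rest of the side $s=0$.

Call an edge *mixed* if its endpoints have different labels. The two sides just mentioned contain exactly one mixed edge, and it touches $(0,0)$. Every triangle has zero or two mixed edges. Enter the square through that edge and keep crossing mixed edges. The walk must leave through one of the other two sides.

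Every visited triangle carries both labels. We obtain a continuous path of stable and improving configurations, from the initial one to one with $u=\bar u$.

**Step 3: an analytic path of states.** This path lies in a finite-dimensional space. Approximate it uniformly by a polynomial path with the same endpoints. Divide $\eta$ and $\psi$ by $\mathbb E[B\eta]$ and $\delta\,\mathbb E[G\psi-\psi']$, which are analytic in $t$ and close to $1$. For a good enough approximation, the resulting analytic path is stable and improving. It also satisfies $\delta v<\mathbb EY^2$, because $v$ never exceeded its initial value in Steps 1 and 2.

Lower $u$ to $\mathbb E\eta^2-1\ge U(v)>0$, and smooth $\psi$ accordingly. The first state equation now holds, while stability and $\delta\,\mathbb E\psi^2<v$ persist.

Next, add to $\psi$ the larger root $c$ of $\delta\,\mathbb E(\psi+c)^2=v$. This root is simple, hence analytic in $t$. Adding it changes neither the normalization nor $A$. We have obtained the required path.

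In the linear model, all operations before the last one can be carried out within the family $\psi=(y-\rho x)/\delta$. In place of adding a constant, replace $\rho$ by the smaller root of

$$
(1-\rho)^2+\sigma^2+\rho^2u-\delta v=0. \tag{7}
$$

This quadratic is positive at $0$, negative at the current $\rho$, and minimal at $1/(1+u)>0$. Its smaller root is therefore simple and lies between $0$ and the current $\rho$. The replacement is analytic in $t$ and does not increase $A$. ∎

### A.3 Extrapolation (Theorem 4)

**Lemma 13.** Let $\Omega\supset[0,1]$ be a bounded convex open subset of $\mathbb C$, symmetric about $\mathbb R$. Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$, and put $\omega=\chi(1)$. Let $0<r\le(1-\omega)/2$, and let $t_1,\dots,t_M\in[0,1]$ be distinct with $\chi(t_i)\le r$. Then the real weights

$$
c_i=\prod_{j\ne i}\frac{\omega-\chi(t_j)}{\chi(t_i)-\chi(t_j)}
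$$

sum to $1$, and every bounded holomorphic function $K$ on $\Omega^2$ satisfies

$$
\Big|\sum_{i,j}c_ic_jK(t_i,t_j)-K(1,1)\Big|\le(2e_M+e_M^2)\sup|K|,\qquad e_M=\frac{(1-r)^M}{2r}.
$$

*Proof.* By symmetry, $\chi$ is real and increasing on $[0,1]$. The $c_i$ are Lagrange weights, so they sum to $1$. For $f$ bounded and holomorphic on $\Omega$, apply Hermite's remainder formula to $f\circ\chi^{-1}$ on circles of radius tending to $1$:

$$
\Big|\sum_ic_if(t_i)-f(1)\Big|\le\frac1{1-\omega}\Big(\frac{\omega}{1-r}\Big)^M\sup|f|\le e_M\sup|f| .
$$

Apply this bound in each variable of $K$. ∎

*Proof of Theorem 4.* Choose $\bar u>u_*$ with $\bar u/(1+\bar u)\le R_{\rm AMP}+\varepsilon$, and take the path of Proposition 11.

**Convexity near $0$.** As $t\to0$, we have $\eta_t'\to1$ and $\psi_t'\to-\rho_0/\delta$ uniformly, so $a_t\to1$ and $b_t\to\rho_0$. For small $t$, the maps $\eta_t$ and $x\mapsto x+a_t\psi_t(x,y)$ are increasing and bi-Lipschitz. Hence (2) defines $(\ell_t,g_t)$, and at corresponding points

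$$
\partial_z^2\ell_t=\frac{-\psi_t'}{1+a_t\psi_t'}\to\frac{\rho_0}{\delta-\rho_0}>0,\qquad g_t''=\frac1{\eta_t'}-b_t\to1-\rho_0>0,
$$

uniformly. The inverse of a bi-Lipschitz bijection that is linear plus bounded has the same form. These problems are therefore regular convex, and the one at $t=0$ is a ridge regression.

In the linear model,

$$
\ell_t(y,z)=\frac{(y-\rho_tz)^2}{2\rho_t(\delta-\rho_ta_t)} .
$$

Thus $\rho_t\hat\beta(\ell_t,g_t)$ solves the least squares problem with penalty $\rho_t(\delta-\rho_ta_t)\,g_t(\cdot/\rho_t)$. The factor $\rho_t$ can be absorbed in the weights.

**Analyticity.** For functions in $\mathcal T$ and $m_i=1$, the expectations in (3) are finite sums of polynomials times exponentials of linear forms in the covariance entries. They are thus entire in these entries, and bilinear in the coefficients of the functions.

The solution $q(t,t')$ of (3) is continuous on $[0,1]^2$, by uniqueness and compactness. By (4) and the analytic implicit function theorem, it agrees near each point with a holomorphic function. This includes the diagonal, since the formulas remain entire at singular covariances. Hence $K(t,t')$ extends to a bounded holomorphic function on $\Omega^2$, for a thin rectangle $\Omega$ around $[0,1]$. Also $K(1,1)=u_1$.

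**Risk.** Decrease $t_0$ so that $\chi(t_0)\le r:=(1-\omega)/2$. With the weights of Lemma 13, let $\bar\beta=\sum_ic_i\hat\beta(\ell_{t_i},g_{t_i})$. Proposition 10 gives

$$
\langle\bar\beta-\beta^\star,\beta^\star\rangle/p\to0,\qquad
\|\bar\beta-\beta^\star\|^2/p\to\sum_{i,j}c_ic_jK(t_i,t_j)\le u_1+C(1-r)^M .
$$

The asymptotic risk of $\bar\beta/(1+u_1)$ is therefore at most

$$
\frac{u_1^2+u_1+C(1-r)^M}{(1+u_1)^2}\le R_{\rm AMP}+\varepsilon+C(1-r)^M. \qquad∎
$$

### A.4 Number of fits (Theorem 5)

In the linear model, put

$$
N(v,\eta)=\delta v-\sigma^2-\mathbb E\big(\eta(B+\sqrt vZ)-B\big)^2 .
$$

If $N(v,\eta)=0$, then $\psi=(y-x)/\delta$ and $u=\mathbb E\eta^2-m^2$ complete $(v,\eta)$ to a state, which we call a *least squares state*. It is stable if and only if $\mathbb E\eta'^2<\delta$. For two such states, (3) becomes

$$
\delta q=\sigma^2+\mathbb E[(\eta_1(B+H_1)-B)(\eta_2(B+H_2)-B)],\qquad K=\delta q-\sigma^2. \tag{8}
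$$

Let $\mu(x)=\mathbb E[B\mid B+\sqrt{v_*}Z=x]$. Then $N(v_*,\mu)=0$. Moreover, by Guo et al. (2011),

$$
\operatorname{mmse}'(v_*)=\mathbb E\big[\operatorname{Var}(B\mid B+\sqrt{v_*}Z)^2\big]/v_*^2=\mathbb E\mu'^2 ,
$$

so this state is stable. As a function of $v$, the risk of $\mu$ touches $\operatorname{mmse}$ from above at $v_*$. Hence $\partial_vN(v_*,\mu)=\delta-\operatorname{mmse}'(v_*)>0$.

Let $\mathcal B$ be the Banach space of functions $cx+f(x)$, where $f$ and its first four derivatives are bounded and continuous. Constants below do not depend on the small parameter $s$.

**Step 1: a path ending at $(v_*,\mu)$.** Choose $\bar v>v_*$ so close to $v_*$ that $\delta\bar v<1+\sigma^2$, and that $(v,\mu)$ satisfies $\mathbb E\mu'^2<\delta$ and $N>0$ for $v\in(v_*,\bar v]$.

The pairs $(v_t,\rho_t\eta_t)$ from Appendix A.2 are stable least squares states. For small initial $\rho$, they start with $v>\bar v$. For $\bar u$ close to $u_*$, they end with $v<\bar v$, because $U(v_1)\le\bar u$ and $U$ is strictly increasing.

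Follow this path until $v=\bar v$. Then move the function along a segment to $\mu$, and finally lower $v$ to $v_*$. On the two added pieces, $\mathbb E\eta'^2<\delta$ by convexity. By concavity, $N>0$ there, except at the very first and very last points.

On these pieces, multiply $\eta$ by the smallest root $\lambda\in(0,1]$ of the quadratic $\lambda\mapsto N(v,\lambda\eta)$. This root is continuous. It equals $1$ at the first point, by (7), and also at the last. We obtain a continuous path $\gamma(t)\in\mathbb R\times\mathcal B$ of stable least squares states, from a ridge state to $(v_*,\mu)$.

The differential of $N$ never vanishes on $\gamma$. Indeed, the scaling root is simple before the endpoint, and $\partial_vN>0$ at the endpoint.

**Step 2: writing $\mu$ as a smoothed function.** Since $B$ is bounded, $\mu$ and its first six derivatives are bounded and holomorphic on a strip $|\operatorname{Im}z|\le h$. Put $J=\lfloor h^2/(2s)\rfloor$ and

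$$
\mu_s=\sum_{j=0}^J\frac{(-s/2)^j}{j!}\,\mu^{(2j)} .
$$

By Cauchy's estimates, the $j$-th term has norm at most $C(sj/h^2)^j\le C2^{-j}$ in $\mathcal B$. Hence $\mu_s\to\mu$ in $\mathcal B$ as $s\to0$.

With $J$ held fixed, the derivative of $P_s\mu_s$ in $s$ is $\frac12(-s/2)^JP_s\mu^{(2J+2)}/J!$. Integrating from $0$ gives

$$
\|P_s\mu_s-\mu\|_\infty\le Ce^{-c/s}. \tag{9}
$$

**Step 3: a uniform analytic bound.** For $(H_1,H_2)\sim\mathcal N(0,\Sigma)$, let

$$
\Psi(\Sigma;\phi_1,\phi_2)=\mathbb E[(\phi_1(B+H_1)-B)(\phi_2(B+H_2)-B)].
$$

Let $\Sigma\succ0$ and $\phi_i\in\mathcal B$ range over bounded sets. Then $\Psi$ extends holomorphically to complex $\phi_i$ and to complex symmetric matrices within $\lambda_{\min}(\Sigma)/4$ of $\Sigma$. Its derivatives of order at most two are bounded there, independently of $\lambda_{\min}(\Sigma)$.

To see this, note that on this set the modulus of the complex Gaussian density is at most a constant times the density of $\mathcal N(0,2\Sigma)$. By the heat equation and integration by parts, each derivative in $\Sigma$ becomes two derivatives on the $\phi_i$.

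**Step 4: a nearby analytic path.** By a partition of unity and polynomial approximation, choose a polynomial $\nu(t)\in\mathbb R\times\mathcal B$ with $dN_{\gamma(t)}\,\nu(t)\ge1$. Fix a polynomial path $\pi$ close to $\gamma$ with the same endpoints, and a small $\varsigma>0$. Set

$$
s_t=s+\varsigma(1-t),\qquad (v_t,\phi_t)=\pi(t)+\big(0,\,t(\mu_s-\mu)\big)+\kappa\,\nu(t),\qquad\eta_t=P_{s_t}\phi_t .
$$

Then

$$
N(v_t,\eta_t)=\delta v_t-\sigma^2-\Psi(v_t\mathbf 1\mathbf 1^\top+s_tI;\phi_t,\phi_t).
$$

For $\kappa$ in a fixed small interval, this function has $\kappa$-derivative at least $1/2$, and stability holds with a uniform margin. Its value at $\kappa=0$ is uniformly small once $\|\pi-\gamma\|$, $\varsigma$ and $s$ are small. It therefore has a unique root $\kappa_t$ in that interval, which we use from now on.

We have $\kappa_0=0$, because $P_s$ fixes linear functions. By (9), $|\kappa_1|\le Ce^{-c/s}$. Hence

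$$
K(1,1)=\delta v_1-\sigma^2\le R_{\rm AMP}+Ce^{-c/s}. \tag{10}
$$

By Step 3 and the quantitative implicit function theorem, $(v_t,\phi_t)$ extends holomorphically, with bounded derivative, to the disc of radius $cs_t$ around $t$.

Equation (8) reads $\delta q=\sigma^2+\Psi(\Sigma;\phi_t,\phi_{t'})$, with

$$
\Sigma=\begin{pmatrix}v_t+s_t&q\\q&v_{t'}+s_{t'}\end{pmatrix}.
$$

At real points $q^2\le v_tv_{t'}$, so $\lambda_{\min}(\Sigma)\ge c(s_t+s_{t'})$. By (4) and the same implicit function theorem, $q$ extends boundedly to the product of the discs of radii $cs_t$ and $cs_{t'}$, after decreasing $c$. These extensions agree on real points, hence on overlaps. Thus $K$ is holomorphic and uniformly bounded on $\Omega^2$, where

$$
\Omega=\bigcup_{t\in[0,1]}\{z:|z-t|<cs_t\}.
$$

This set is convex because $s_t$ is affine in $t$.

**Step 5: counting.** The Schwarz–Pick lemma gives $\chi'(t)/(1-\chi(t)^2)\le1/(cs_t)$. Integrating over $[0,1]$ yields $1-\omega\ge s^{C_1}$ for small $s$.

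Take $r=s^{C_1}/2$ and nodes with $\chi(t_i)=ir/M$. Schwarz's lemma gives $t_i\le Cr$. At these nodes $\eta_{t_i}'$ is uniformly close to $\rho_0$. As in Appendix A.3, the states generate regular convex least squares problems, up to a positive factor.

Choose $s=c'/\log(1/\varepsilon)$ with $c'$ small, and $M=\lceil Cr^{-1}\log(1/(r\varepsilon))\rceil$. Proposition 10, Lemma 13 and (10) give asymptotic risk at most $R_{\rm AMP}+\varepsilon$. Finally, $|c_i|\le(M/r)^M$. Both bounds of the theorem follow. ∎

### A.5 Adaptivity (Theorem 7)

The training sample still satisfies Assumption 1. By Theorem 4, some fixed combination of regular convex estimators has asymptotic risk at most $R_{\rm AMP}+\varepsilon/4$.

Replace one of its problems, with solution $\hat\beta_i$, by a dictionary problem at distance $d$. The gradient of the new objective at $\hat\beta_i$ has norm at most

$$
d\,\|X\|\big(\sqrt n+\|y\|+\|X\hat\beta_i\|\big)+d\big(\sqrt p+\|\hat\beta_i\|\big)=\mathcal O(d\sqrt p).
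$$

By the shared strong convexity constant, the solution moves by $\mathcal O(d\sqrt p)$. Make this replacement for each problem, with $d$ small. Let the columns of $Q$ form an orthonormal basis of the span of the $M$ dictionary solutions. Since $M\to\infty$, with probability tending to one,

$$
\|QQ^\top\beta^\star-\beta^\star\|^2/p\le R_{\rm AMP}+\varepsilon/2 .
$$

Condition on the training data. For held-out rows $x_i$, the vectors $\xi_i=\sqrt p\,Q^\top x_i$ are standard Gaussian, in dimension at most $M$. Since $\mathbb E[GY]=1$, we have $\mathbb E[\xi_iy_i]=Q^\top\beta^\star/\sqrt p$. Also $\mathbb E\|\xi_iy_i\|^2\le CM$. The output is

$$
\hat\beta=\sqrt p\,Q\Big(\frac1{n'}\sum_i\xi_i\xi_i^\top\Big)^{-1}\frac1{n'}\sum_i\xi_iy_i .
$$

As $M/n'\to0$, the sample covariance differs from the identity by $o(1)$ in operator norm, and the last average differs from its mean by $o(1)$. Therefore $\|\hat\beta-QQ^\top\beta^\star\|^2/p\to0$. ∎

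### A.6 Limits of combinations (Theorem 8)

**Every strongly convex penalty has a stable state.** We use a variational argument in the style of Bellec and Koriyama (2023). Over square-integrable functions $\xi$ of $(B,Z)$, minimize the strongly convex functional

$$
\tfrac12\Big(\sqrt{\delta\big(\sigma^2+\mathbb E(\xi-B)^2\big)}-\mathbb E[Z\xi]\Big)_+^2+\mathbb E\,g(\xi).
$$

At the minimizer, define $v$ by $\delta v=\sigma^2+\mathbb E(\xi-B)^2$, and let $r=(\delta\sqrt v-\mathbb E[Z\xi])_+$. Optimality gives

$$
r\big(Z-(\xi-B)/\sqrt v\big)\in\partial g(\xi).
$$

If $r=0$, then $\xi$ is constant, which forces $r=\delta\sqrt v>0$. So $r>0$, and $\xi=\eta(B+\sqrt vZ)$ with $\eta=\operatorname{prox}_{\theta g}$ and $\theta=\sqrt v/r=1/(\delta-\mathbb E\eta')$.

The least squares state $(v,\eta)$ generates $\theta$ times the given problem. It is stable, because $0\le\eta'\le1$ implies $\mathbb E\eta'^2\le\mathbb E\eta'<\delta$.

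**This state has $v\ge v_*$.** This is known from Celentano and Montanari (2022), and we include a short proof. Suppose that $\lambda=\sqrt{v_*/v}>1$. Put $e=\xi-B$ and $\tilde e=\operatorname{prox}_{\lambda\theta g}(B+\sqrt{v_*}Z)-B$. Monotonicity of $\partial g$ gives $(\tilde e-e)(\tilde e-\lambda e)\le0$, so $|\tilde e|\le\lambda|e|$. Then

$$
\operatorname{mmse}(v_*)\le\lambda^2(\delta v-\sigma^2)<\delta v_*-\sigma^2,
$$

a contradiction.

**Proof of 1.** Let $S=B+\sqrt{v_*}Z$ and $\mu(S)=\mathbb E[B\mid S]$. Consider the matrices $\Sigma$ with $\Sigma_{ii}=v_i$ and $\Sigma\succeq v_*\mathbf 1\mathbf 1^\top$. They form a closed set, which is non-empty since $v_i\ge v_*$.

For $H\sim\mathcal N(0,\Sigma)$ with $\Sigma$ in this set, we can write $B+H_i=S+N_i$, where $(N_i)$ is Gaussian and independent of $(B,S)$. Orthogonality of the posterior mean gives

$$
\frac{\sigma^2+\mathbb E[(\eta_i-B)(\eta_j-B)]}\delta=v_*+\frac1\delta\,\mathbb E[(\eta_i-\mu(S))(\eta_j-\mu(S))]. \tag{11}
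$$

The entrywise contraction (8) therefore preserves the set, so its fixed point belongs to it. Let $s_i=v_i-v_*$ and $f=\sum_ic_iP_{s_i}\eta_i$. Proposition 10 and Jensen's inequality give

$$
R-R_{\rm AMP}=\mathbb E\Big(\sum_ic_i\eta_i(S+N_i)-\mu(S)\Big)^2\ge\mathbb E\big(f(S)-\mu(S)\big)^2\ge0. \tag{12}
$$

**Proof of 2.** Let $p_S$ be the density of $S$. Tweedie's formula gives $\mu'=1+v_*(\log p_S)''$, so $\mu$ is not $1$-Lipschitz. The $1$-Lipschitz functions form a closed subset of $L^2(p_S)$. Let $D>0$ be the squared distance from $\mu$ to this subset. Since $f$ is Lipschitz with constant $\Lambda=\sum_i|c_i|$, the claim follows from (12).

**Proof of 3.** Assume $\varepsilon<D$, so that $\Lambda>1$. By (11) and Jensen's inequality, $s_i\ge D/\delta$. The Gaussian convolution formula then shows that $f$ is entire, with

$$
|f'(x+\mathrm iT)|\le\Lambda e^{\delta T^2/(2D)}.
$$

By (12), we also have $|f(0)|\le C\Lambda$.

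Write $\mu=v_*L'/L$, where $L(z)=\mathbb E\exp((Bz-B^2/2)/v_*)$. Since $B$ is bounded, $L$ is entire of exponential type. If it had no zero, Hadamard's theorem would make $\mu$ constant, and hence $B$ constant. So $L$ has a zero $z_0$, of some order $k$. Since $L>0$ on $\mathbb R$, we may take $h=\operatorname{Im}z_0>0$. Define

$$
F(z)=\big(v_*L'(z)-f(z)L(z)\big)e^{-z^2/v_*},\qquad I(T)=\|F(\cdot+\mathrm iT)\|_{L^2(\mathbb R)} .
$$

We have three bounds, with constants independent of $f$.

- Since $p_S(x)\propto L(x)e^{-x^2/(2v_*)}$, (12) gives $I(0)\le C\sqrt\varepsilon$.
- The growth bounds on $f$ and $L$ give $I(T)\le\Lambda e^{C(1+T^2)}$.
- The number $F^{(k-1)}(z_0)$ is non-zero and does not depend on $f$. Cauchy's estimate and the mean value inequality around $z_0$ give $\sup_{0\le t\le2h}I(t)\ge c$.

By the $L^2$ three-lines theorem, $\log I$ is convex. For $T>2h$ and small $\varepsilon$, it follows that

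$$
c\le\big(C\sqrt\varepsilon\big)^{1-2h/T}\big(\Lambda e^{C(1+T^2)}\big)^{2h/T}.
$$

Taking logarithms,

$$
\log\Lambda\ge\frac12\Big(\frac T{2h}-1\Big)\log\frac1\varepsilon-C'(1+T^2).
$$

Choosing $T$ to be a small constant times $\log(1/\varepsilon)$ gives $\log\Lambda\ge c\log^2(1/\varepsilon)$ for all small $\varepsilon$. ∎
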